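# AN ENTROPY THRESHOLD FOR OPEN-ENDED REGRESSION WITHOUT EPISODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Open-ended data is labeled by several conflicting target functions. To tell them apart, learners usually rely on *episodes*, batches of examples known to share a target. In this paper, we find the exact entropy condition that guarantees learning without episodes. We consider continuous targets with values in $[0,1]^q$ under three assumptions: every target may label every input, the input distribution is connected by random paths, and, given one target, another is unlikely to be close to it at any prescribed input. We prove that a compact class is then learnable from single examples, with no more models than targets, whenever its metric entropy along paths at scale $\Delta$ is $o(\Delta^{-q})$. The targets need not be differentiable and may cross arbitrarily often. For Lipschitz ReLU networks of any depth with bounded weights, polynomially many examples suffice. The condition is sharp: some classes with entropy at most an arbitrarily small multiple of $\Delta^{-q}$ are unlearnable. For scalar $s$-Hölder targets on a cube, the sample complexity for small error is polynomial if $s>1$, exponential if $s=1$, and infinite if $s<1$. All guarantees concern sample size rather than running time.

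## 1 INTRODUCTION

A learner that collects its own data is rarely told which task an example belongs to. Zhang et al. (2021) formalize this situation as Open-ended Supervised Learning (OSL). The data comes from domains with $R$ conflicting targets, and a *subjective function* allocates it among $K\ge R$ models. Some task information remains in their framework, because the data arrives in episodes of $n$ examples from one domain.

Only $n=1$ removes this information, and that case is left unexplained. The generalization bound of Zhang et al. vanishes only as $n\to\infty$. Two of their classification experiments succeed with $n=1$, whereas in their regression experiment the learned curves exchange pieces with one another. The reason for the failure is that the pointwise maximum and minimum of two crossing curves fit all single examples as well as the curves do. Fitting the data reveals which labels occur at each input. It does not reveal how to join those labels into tasks.

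Statistics resolves such crossings by assuming that the curves have different derivatives (Huang et al., 2013) or different mixing weights (Aragam & Yang, 2023). We show that predictability can replace both, and we measure it as follows.

**Definition 1** (Path entropy). *Let $\mathcal H$ be a class of functions from $\mathcal X$ to $[0,1]^q$ and $\Gamma$ a set of curves $\gamma:[0,1]\to\mathcal X$. Write $\mathcal N(\mathcal F,\Delta)$ for the least size of a subset of $\mathcal F$ that approximates every member of $\mathcal F$ uniformly within $\Delta$. The path entropy and the entropy density of $\mathcal H$ are*
$$\mathsf{PE}(\Delta):=\sup_{\gamma\in\Gamma}\log_2\mathcal N(\mathcal H\circ\gamma,\Delta),\qquad \kappa(\mathcal H):=\liminf_{\Delta\to0}\Delta^q\,\mathsf{PE}(\Delta).$$

An online predictor that follows one target along a path is surprised at most $\mathsf{PE}(\Delta)$ times. We construct a predictor that can be diverted only when another target is within $O(\Delta)$ at a surprise. The surprises depend on the followed target alone, so under our assumptions each such coincidence has probability $O(\Delta^q)$. All other crossings are harmless. Under the assumptions of Section 2.1, this idea and its converse give three results.

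**Learning from single examples.** Every compact class with $\kappa(\mathcal H)=0$ is learnable with $n=1$, without knowing $R$ or the input distribution. This remains true under Gaussian label noise of known variance (Section 3.1).

**A matching impossibility theorem.** No weaker entropy bound suffices. With two models, the worst limiting error among classes of entropy density at most $\kappa\le1$ is proportional to $\kappa$ (Section 3.2).

**A trichotomy at Lipschitz regularity.** Scalar Hölder classes on a cube are learnable exactly when $s\ge1$, and the boundary case takes exponentially many examples (Section 3.3).

## 2 OPEN-ENDED LEARNING FROM SINGLE EXAMPLES

Let $\mathcal X$ be a compact metric space. Let $\mathcal H$ be a class of continuous maps $\mathcal X\to[0,1]^q$ that is compact in the uniform norm. Vectors carry the maximum norm $\|\cdot\|$, and $[k]=\{1,\dots,k\}$.

### 2.1 PROBLEM STATEMENT

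There are $N$ domains and $R\le K$ targets $c_1,\dots,c_R\in\mathcal H$. Domain $i$ has input distribution $P_i$ and target $c_{j(i)}$. The targets are drawn once from an unknown joint law, and everything else about the domains is fixed. Each of $m$ independent examples is generated by drawing a domain $i\sim Q$ and an input $x\sim P_i$. The learner sees only $(x,c_{j(i)}(x))$.

Let $P$ be the pooled input distribution, and let $w_j(x)$ be the probability that $c_j$ supplies the label given $x$. Fix a Borel set $\Gamma$ of $\Lambda$-Lipschitz curves and constants $\beta,\sigma\in(0,1]$ and $A\ge1$.

**Assumption 1** (Overlap). *For all $j$ and $x$, $w_j(x)\ge\beta$.*

**Assumption 2** (Distinctness). *For all $i\ne j$, $x\in\mathcal X$ and $r>0$, almost surely*
$$\Pr\big(\|c_i(x)-c_j(x)\|\le r\mid c_j\big)\le(r/\sigma)^q .$$

**Assumption 3** (Connectivity). *$P$ has a bridge: a random curve $\gamma\in\Gamma$ such that $\gamma(0),\gamma(1)$ are independent with law $P$, and every $\gamma(t)$ has law at most $A\cdot P$.*

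Assumption 2 holds for independent targets whose values have densities at most $(2\sigma)^{-q}$. In particular, it holds for adversarial functions perturbed by independent uniform offsets in $[-\sigma,\sigma]^q$, as in smoothed analysis (Spielman & Teng, 2004). Some such assumption is needed, since $\{x,-x\}$ and $\{|x|,-|x|\}$ generate the same data. Connectivity cannot be dropped either: on a two-point input space, i.i.d. labels at one point cannot be matched to those at the other.

**The cube setting.** Take $\mathcal X=[0,1]^d$, and let $\Gamma$ consist of the curves with coordinates $\gamma_\alpha(t)=\operatorname{dist}(z_\alpha+tv_\alpha,2\mathbb Z)$, where $z\in[0,2]^d$ and $v\in[-1,1]^d$. These curves are 1-Lipschitz and have at most $d+1$ linear pieces. Uniform $z$ and $v$ give a bridge for the uniform distribution. Reweighting it by $p(\gamma(0))p(\gamma(1))$ gives a bridge for any density $p$ with values in $[A^{-1/3},A^{1/3}]$. Bridges also pass to Lipschitz images, so Assumption 3 allows data on low-dimensional manifolds.

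### 2.2 GLOBAL ERROR

We use the OSL error of a hypothesis set $H$:
$$er(H):=\mathbb E_{i\sim Q}\min_{h\in H}\mathbb E_{x\sim P_i}\|h(x)-c_{j(i)}(x)\|\ \le\ \sum_{j=1}^R\min_{h\in H}\mathbb E_P\|h-c_j\|. \tag{1}$$
One model must serve a whole domain. In contrast, the empirical error for $n=1$ may choose a different model for each example:
$$\widehat{er}(H):=\frac1m\sum_{i=1}^m\min_{h\in H}\|h(x^i)-y^i\|.$$

Let $er^*_m$ be the minimax value of $\mathbb E\,er(H)$, over learners that return at most $K$ functions and environments that satisfy Assumptions 1–3. The expectation includes the draw of the targets. The learner knows $\mathcal H,\Gamma,K,A,\beta,\sigma$. We call $\mathcal H$ *learnable* if $er^*_m\to0$.

### 2.3 A SUBJECTIVE FUNCTION ALONG PATHS

Our allocation rule follows one task through a sequence of unordered label sets. A *walk* is a map $v:\{0,\dots,T\}\to\mathbb Z^q$ with $\|v(t)-v(t-1)\|\le1$. A *dictionary* $V$ is a finite set of walks. It *covers* a walk $u$ if some $v\in V$ has $\|v(t)-u(t)\|\le1$ for all $t$. For $W\subseteq V$, let $\operatorname{med}(W,t)$ be the coordinatewise lower median of $(v(t))_{v\in W}$.

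Given a starting point $z_0$ and finite nonempty sets $S_1,\dots,S_T\subset\mathbb Z^q$, the **tracker** proceeds as follows.

1. Set $W=\{v\in V:\|v(0)-z_0\|\le1\}$.
2. For $t=1,\dots,T$, let $z$ be a point of $S_t$ nearest to $\operatorname{med}(W,t)$. If their distance is at least 2, replace $W$ by $\{v\in W:\|v(t)-z\|\le1\}$.
3. Return $\operatorname{med}(W,T)$, or $0$ if $W$ ever becomes empty.

This is the mistake-driven halving algorithm (Littlestone, 1988), modified to choose its own feedback.

**Lemma 1** (Only surprises matter). *Suppose $V$ covers the walk $u$. There is a set $\mathcal T\subseteq[T]$, determined by $u$ and $V$, with $|\mathcal T|\le\log_2|V|$ and the following property. Suppose that $z_0=u(0)$, that $u(t)\in S_t$ for all $t\in[T]$, and that for $t\in\mathcal T$ no other point of $S_t$ is within distance 6 of $u(t)$. Then the tracker returns a point within distance 1 of $u(T)$.*

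### 2.4 OVERALL ALGORITHM

Choose $\Delta,\eta\in(0,1]$ and an integer $T\ge1$ such that
$$\|h(\gamma(t))-h(\gamma(t'))\|\le\Delta\quad\text{for all }h\in\mathcal H,\ \gamma\in\Gamma,\ |t-t'|\le1/T. \tag{2}$$
Such a $T$ exists by compactness. Let $F\subseteq\mathcal H$ be an $\eta$-net of size $M=\mathcal N(\mathcal H,\eta)$. A *test* is a function $x\mapsto\min_{g\in G'}\|f(x)-g(x)\|$ with $f\in F$, $G'\subseteq F$ and $1\le|G'|\le K$.

The vectors of test expectations lie in a finite-dimensional cube. We can therefore fix in advance a finite list of distributions with bridges, such that every distribution with a bridge agrees with a listed one within $\eta$ on all tests.

**Phase 1: fit the labels.** Choose a smallest $G\subseteq F$ with $\widehat{er}(G)\le\eta$.

**Phase 2: fit the inputs.** Choose the listed distribution $\hat P$ whose test expectations are closest, in maximum norm, to the empirical ones. This phase uses no labels.

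**Phase 3: join the labels into tasks.** Let $\gamma$ be the bridge of $\hat P$ and put $X_t=\gamma(t/T)$. Let $\xi$ be uniform on $[0,1)^q$, and round labels by $\langle y\rangle:=\lfloor y/\Delta+\xi\rfloor$. Take
$$S_t=\{\langle g(X_t)\rangle:g\in G\}.$$
Let $V$ consist of the walks $(\langle f(X_t)\rangle)_t$, where $f\circ\gamma$ ranges over a smallest $\Delta$-net of $\mathcal H\circ\gamma$. For each $g\in G$, run the tracker from $\langle g(X_0)\rangle$. If it returns $z$, let $\hat y_g$ be $\Delta(z-\xi)$ clipped to $[0,1]^q$.

The learner draws only $X_0\sim\hat P$. It averages over $\xi$ and the rest of the curve, and returns $H=\{h_g:g\in G\}$, where
$$h_g\in\arg\min_{f\in F}\ \mathbb E_{\gamma,\xi}\big[\|f(X_T)-\hat y_g\|\ \big|\ X_0\big]. \tag{3}$$

## 3 THEORETICAL ANALYSIS

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 3.1 LEARNABILITY

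**Theorem 1** (Learning without episodes). *Under Assumptions 1–3, let $m\ge\frac1{2\eta^2}\ln(4M^{K+1}/\eta)$. The algorithm returns at most $R$ members of $\mathcal H$, and*
$$\mathbb E\,er(H)\le 2K^2\Big(\frac{7\Delta}{\sigma}\Big)^q\mathsf{PE}(\Delta)+4K\Delta+3K\rho,\qquad \rho:=(T+1)\Big(\frac{K^2}{\sigma}+\frac{14q}{\Delta}\Big)\sqrt{\frac{A\eta}{\beta}}. \tag{4}$$
*Consequently $\lim_m er^*_m\le2K^2(7/\sigma)^q\kappa(\mathcal H)$, and $\mathcal H$ is learnable if $\kappa(\mathcal H)=0$.*

The three terms in (4) account for switching tasks, rounding, and estimating the label sets. Only the last depends on the sample size, through $\eta$.

**Corollary 1** (Parametric classes). *Suppose every $h\in\mathcal H$ is $L$-Lipschitz and $\log_2\mathcal N(\mathcal H,\Delta)\le\omega\log_2(2/\Delta)$ for $\Delta\le1$. Under Assumptions 1–3, expected error $\epsilon$ is attained with $\operatorname{poly}(\omega,L\Lambda,K,A,q,1/\beta,1/\sigma,1/\epsilon)$ single examples.*

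This covers the $L$-Lipschitz members of any ReLU architecture on $[0,1]^d$ with $p$ parameters in $[-b,b]$. The map from parameters to functions is $(pb+2)^{O(p)}$-Lipschitz, so $\omega=O(p^2\log(pb+2))$ at any depth. Such networks can have exponentially many linear pieces, and that number does not enter the bound.

**Proposition 1** (Noisy labels). *Suppose independent Gaussian noise with known covariance $\nu^2I$ is added to the labels. With a modified Phase 1 and a larger finite $m$, bound (4) still holds. For fixed $K,q,\nu$, the sample size in Corollary 1 remains polynomial.*

### 3.2 SHARPNESS OF THE THRESHOLD

In this section and the next, we work in the cube setting with $K\ge2$, $\beta\le1/2$ and $\sigma\le1/8$. We put $J=\lceil\log_2K\rceil$. The lower bounds use two equally likely domains with uniform inputs, and the learner may return any $K$ functions.

**Theorem 2** (Error floor). *For every $q\ge1$ and $\kappa\in(0,1]$, there is a compact class with*
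$$\limsup_{\Delta\to0}\Delta^q\log_2\mathcal N(\mathcal H,\Delta)\le\kappa\qquad\text{and}\qquad er^*_m\ge c\,\kappa^J\ \text{ for all }m,$$
*where $c>0$ depends only on $q$ and $K$.*

Since $\mathsf{PE}(\Delta)\le\log_2\mathcal N(\mathcal H,\Delta)$, Theorems 1 and 2 immediately give the following.

**Corollary 2** (Exact threshold). *Let $\varphi$ be any nonnegative function on $(0,1]$. The following are equivalent:*

*(1) Every compact class with $\mathsf{PE}(\Delta)\le\varphi(\Delta)$ for all small $\Delta$ is learnable from single examples.*

*(2) $\liminf_{\Delta\to0}\Delta^q\varphi(\Delta)=0$.*

*Moreover, for $K=2$, the supremum of $\lim_m er^*_m$ over classes of entropy density at most $\kappa\le1$ is $\Theta_{q,\sigma}(\kappa)$.*

The floor is caused by the absence of episodes: a second example per episode removes it.

**Proposition 2.** *Under Assumptions 1 and 2, every compact class is learnable from episodes of length $n=2$, with at most $R$ models.*

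### 3.3 HÖLDER CLASSES

Fix $L>0$. For $0<s\le1$, let $\mathcal C^s$ consist of the maps $[0,1]^d\to[0,1]^q$ that are $s$-Hölder with constant $L$. For $1<s\le2$, require instead that the first partial derivatives be bounded by $L$ and $(s-1)$-Hölder with constant $L$. Let $m(\epsilon)$ be the least $m$ with $er^*_m\le\epsilon$.

**Theorem 3.** *In the setting of Section 3.2, the following hold for $\mathcal H=\mathcal C^s$ as $\epsilon\to0$, with all other parameters fixed.*

*(a) If $s>1/q$, then $m(\epsilon)\le\operatorname{poly}(1/\epsilon)$.*

*(b) If $s<1/q$, then $\mathcal C^s$ is not learnable, even for two i.i.d. targets.*

*(c) If $s=q=1$, then $\exp(\Omega(\epsilon^{-1/J}))\le m(\epsilon)\le\exp(\tilde O(\epsilon^{-4}))$.*

**Remark 1.** Scalar Lipschitz functions have positive entropy density, yet they are learnable. The reason is that each one is nearly linear at most scales. Thus Corollary 2 characterizes the entropy bounds that guarantee learnability. It does not classify individual classes above the threshold.

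## 4 RELATED WORK

Mixtures of nonparametric regressions are the closest earlier subject. Huang et al. (2013) identify differentiable curves that cross transversally, and Kitamura & Laage (2018) use a related non-parallelism condition. Aragam & Yang (2023) prove uniform consistency on an interval, using distinct constant mixing weights and a point of separation. They also show that uniformity can fail without distinct weights, even for smooth curves. Our result allows equal or input-dependent weights, nowhere differentiable targets and general input spaces, and it comes with finite-sample bounds and a converse. The models are not nested: we average over random targets, while Aragam & Yang treat fixed targets and unknown noise.

Learning from single examples of unnamed tasks was also studied by Su et al. (2020) and, with Gaussian process priors, by Lázaro-Gredilla et al. (2012). Pal et al. (2022) bound the per-example minimum loss for lists of linear models, which corresponds to our Phase 1. Work on grouped observations (Vandermeulen & Scott, 2019) and on meta-learning with few examples per task (Aliakbarpour et al., 2024; Alon et al., 2024) exploits agreement within an episode. Proposition 2 is in that spirit.

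We borrow several tools besides halving. Bridges are a form of canonical paths (Jerrum & Sinclair, 1989), and randomly shifted rounding is standard. Exchanging paths where they meet is classical (Karlin & McGregor, 1959). The Lipschitz upper bound uses an elementary form of quantitative differentiation (Dorronsoro, 1985). Proposition 1 combines product polynomials (Vidal et al., 2005) with Gaussian moment debiasing (Lindsay, 1989). To our knowledge, Lemma 1, the linked coupling of Appendix B and the resulting threshold are new.

## 5 DISCUSSION

Under our assumptions, episodes are unnecessary for continuous targets below the entropy scale $\Delta^{-q}$, and at that scale they can already be indispensable. Below the threshold, exchanged curves are a failure of allocation by smallest loss, and another allocation rule avoids them.

**Limitations and future work.** The algorithm enumerates nets and is not computationally efficient. We do not cover discrete labels or domains without overlap. Theorem 2 uses dependent targets that satisfy Assumption 2. For independent targets we prove only that the exponent $q$ is sharp, through Theorem 3(b). The Hölder endpoint $s=1/q$ for $q\ge2$ and the exponent in Theorem 3(c) remain open.

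## A PROOFS OF THE UPPER BOUNDS

### A.1 PROOF OF LEMMA 1

First run the tracker from $u(0)$ with $S_t=\{u(t)\}$. Call this the solo run, and let $\mathcal T$ be its set of update times. A walk that covers $u$ is never removed, so $W$ stays nonempty.

At an update, some coordinate of $u(t)$ differs from the median by at least 2. In that coordinate all survivors lie strictly on one side of the median, so at most half of $W$ survives. Hence $|\mathcal T|\le\log_2|V|$.

After initialization and after each step $t$, we have $\|\operatorname{med}(W,t)-u(t)\|\le1$. If there was no update, this is the condition for not updating. Otherwise every member of $W$ is within 1 of $u(t)$. An order statistic moves by at most 1 when each entry does. Therefore, just before step $t$,
$$\|\operatorname{med}(W,t)-u(t)\|\le3 .$$

Now take sets $S_t$ as in the lemma. We show by induction that $W$ evolves as in the solo run. If $t\notin\mathcal T$, then $u(t)\in S_t$ is within 1 of the median, so there is no update. If $t\in\mathcal T$, every other point of $S_t$ is at distance at least $7-3=4$ from the median. The tracker then selects $u(t)$ and makes the solo update. The two runs thus return the same point. ∎

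### A.2 PROOF OF THEOREM 1

For use in Section A.4, we allow any dictionary $V$ determined by $(\gamma,\xi)$ with $\log_2|V|\le E$. Put
$$u_j(t):=\langle c_j(X_t)\rangle,\qquad \vartheta:=\sum_{j=1}^R\Pr(V\text{ does not cover }u_j).$$
We prove
$$\mathbb E\,er(H)\le2K^2(7\Delta/\sigma)^qE+4K\Delta+3K\rho+2\vartheta. \tag{5}$$

Rounding has three elementary properties:

- If $\|y-y'\|\le\Delta$, then $\|\langle y\rangle-\langle y'\rangle\|\le1$.
- If $\|\langle y\rangle-\langle y'\rangle\|\le6$, then $\|y-y'\|\le7\Delta$.
- $\Pr_\xi(\langle y\rangle\ne\langle y'\rangle)\le q\|y-y'\|/\Delta$.

By (2) and the first property, each $u_j$ is a walk. Likewise, the dictionary of Phase 3 consists of walks and covers every $u_j$. So (5) implies (4). We may assume $\zeta:=A\eta/\beta\le1$, since otherwise $\rho>1$ and the bound is trivial.

**Step 1: estimation.** Choose $\tilde c_j\in F$ within $\eta$ of $c_j$. The set of these functions qualifies in Phase 1, so $|G|\le R$.

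There are at most $M^K$ sets $G'$ and at most $M^{K+1}$ tests. Condition on the targets. By Hoeffding's inequality, with probability at least $1-\eta$, all the errors $\widehat{er}(G')$ and all empirical test means are within $\eta$ of their expectations. Call this event $\mathcal G$, and define
$$\phi(x):=\sum_j\min_{g\in G}\|c_j(x)-g(x)\|.$$
On $\mathcal G$, Assumption 1 gives
$$\beta\,\mathbb E_P\phi\le\mathbb E_P\sum_jw_j\min_{g\in G}\|c_j-g\|\le2\eta. \tag{6}$$
Also on $\mathcal G$, some listed distribution is within $2\eta$ of the empirical test means. Hence $\hat P$ and $P$ agree within $3\eta$ on all tests. Replacing $c_j$ by $\tilde c_j$ and back, and using $R\beta\le1$, we obtain
$$\mathbb E_{\hat P}\phi\le2\eta/\beta+5R\eta\le7\eta/\beta .$$
The bridge property then gives $\mathbb E[\mathbb 1_{\mathcal G}\,\phi(X_t)]\le7\zeta$ for every $t$.

The training inputs are independent of the targets, and $\hat P$ depends only on those inputs. Therefore **$(\gamma,\xi)$ is independent of $(c_1,\dots,c_R)$.** We use this fact in the next two steps without conditioning on $\mathcal G$.

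**Step 2: the label sets are exact.** Let $r=\sqrt\zeta$, and at $X_t$ match each target with its nearest member of $G$. Consider three events.

- Two targets are within $2r$ at $X_t$. By Assumption 2, this has probability at most $\binom R2\min\{1,(2r/\sigma)^q\}\le K^2r/\sigma$.
- $\mathcal G$ holds and $\phi(X_t)>r$. By Markov's inequality, this has probability at most $7\zeta/r$.
- $\mathcal G$ holds and some target is rounded differently from its match. This has probability at most $7q\zeta/\Delta$.

Summed over $t=0,\dots,T$, these probabilities are at most $\rho$. Suppose $\mathcal G$ holds and none of the events occurs. At each time, the targets are more than $2r$ apart and each is within $r$ of its match. The matching is therefore injective, and it is bijective because $|G|\le R$. Thus $S_t=\{u_1(t),\dots,u_R(t)\}$ for all $t$. If $g(j)$ denotes the match of $c_j$ at $X_0$, then the tracker for $g(j)$ starts at $u_j(0)$.

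**Step 3: the tracker keeps its task.** Condition on $(\gamma,\xi,c_j)$, and suppose $V$ covers $u_j$. The set $\mathcal T$ that Lemma 1 assigns to $u_j$ is now fixed and has at most $E$ elements. By Assumption 2,
$$\Pr\big(\exists\,t\in\mathcal T,\ i\ne j:\ \|u_i(t)-u_j(t)\|\le6\ \big|\ \gamma,\xi,c_j\big)\le KE(7\Delta/\sigma)^q .$$
When this event and those of Step 2 are all avoided and $\mathcal G$ holds, Lemma 1 gives $\|\hat y_{g(j)}-c_j(X_T)\|\le2\Delta$. In every case this distance is at most 1.

Let $e_j$ be the conditional expectation of this distance given the targets, the sample and $X_0$. We have shown
$$\sum_j\mathbb E[\mathbb 1_{\mathcal G}\,e_j]\le K\big(2\Delta+\rho+KE(7\Delta/\sigma)^q\big)+\vartheta. \tag{7}$$

**Step 4: the output.** Given the targets, the sample and $X_0$, the model $g(j)$ is fixed and $X_T$ has law $\hat P$. The function $\tilde c_j$ has objective value at most $e_j+\eta$ in (3). The triangle inequality therefore gives
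$$\mathbb E_{\hat P}\|h_{g(j)}-\tilde c_j\|\le2(e_j+\eta).$$
The integrand is a test. On $\mathcal G$ it follows that $\mathbb E_P\|h_{g(j)}-c_j\|\le2e_j+6\eta$. The complement of $\mathcal G$ contributes at most $\eta$ to the expected error. Combining (1), (7) and $7\eta\le\rho$ proves (5).

Finally, let $\eta\to0$ with $\Delta$ and $T$ fixed. Then let $\Delta\to0$ along a sequence that attains $\kappa(\mathcal H)$. ∎

### A.3 PROOFS OF THE CONSEQUENCES

*Corollary 1.* For $\Delta\le\sigma/7$, the first term of (4) is $O(K^2\omega\sqrt\Delta/\sigma)$. An inverse polynomial $\Delta$ thus makes the first two terms at most $\epsilon/2$. Take $T=1+\lceil L\Lambda/\Delta\rceil$. An inverse polynomial $\eta$ makes the last term at most $\epsilon/2$, and $\log_2M\le\omega\log_2(2/\eta)$. ∎

*Theorem 3(a).* A bounded set of $s$-Hölder functions on a $d$-dimensional cube has $\log\mathcal N(\cdot,\eta)=O(\eta^{-d/s})$ (Kolmogorov & Tikhomirov, 1959). Applying this in dimension one to each linear piece of $\gamma$ gives $\mathsf{PE}(\Delta)=O(\Delta^{-1/s})$. The first term of (4) is then $O(\Delta^{q-1/s})$, and (2) holds with $T=O(\Delta^{-1/\min(s,1)})$. So $1/\Delta$, $T$, $1/\eta$ and $m$ can all be taken polynomial in $1/\epsilon$. ∎

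*Proposition 1.* Labels enter Section A.2 only through $|G|\le R$ and the second inequality of (6). Both are needed only on $\mathcal G$, so it suffices to restore them with probability $1-\eta/2$.

Put $\delta=\eta^{2K}/3$, and let $F'$ be an $\eta'$-net of $\mathcal H$ with $q^K\eta'^2=\delta$. For $G'\subseteq F'$ with $1\le|G'|\le K$, define
$$\Psi_{G'}(x,y)=\prod_{g\in G'}\sum_{\alpha=1}^q(y_\alpha-g_\alpha(x))^2,\qquad \tilde\Psi_{G'}(x,y)=\mathbb E_Z\Psi_{G'}(x,y+\mathrm i\nu Z),$$
where $Z$ is standard Gaussian. Independent standard normals satisfy $\mathbb E(Z'+\mathrm iZ)^k=0$ for $k\ge1$. Hence $\tilde\Psi_{G'}$ at a noisy example is an unbiased estimate of $\Psi_{G'}$ at the clean example. It is real, and its variance is bounded in terms of $K,q,\nu$.

Median-of-means estimation with $O_{K,q,\nu}(\delta^{-2}\log(2|F'|/\eta))$ examples gives all the clean expectations within $\delta$, with probability $1-\eta/2$. Choose a smallest $G'$ whose estimate is at most $2\delta$. The net approximations of the targets have $\Psi\le\delta$ on clean examples, so they qualify and $|G'|\le R$. Moreover, for clean examples,
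$$\mathbb E\min_{g\in G'}\|y-g(x)\|\le(\mathbb E\Psi_{G'})^{1/2K}\le(3\delta)^{1/2K}=\eta .$$
Replacing each member of $G'$ by a nearest member of $F$ gives the required $G$. ∎

*Proposition 2.* Run Phase 1 with the episode loss $\min_{g\in G}\max_{l\in\{1,2\}}\|g(x_l)-y_l\|$, and return $G$. As in Step 1, $|G|\le R$. For large $m$, with probability $1-\eta$, the expected episode loss is at most $2\eta$ and (6) holds.

Take a fresh episode and let $r=\sqrt\eta$. Except with probability $O(r)$, the targets are more than $2r$ apart at $x_1$, we have $\phi(x_1)\le r$, and some model fits both examples within $r$. By the bijection in Step 2, only one model fits $(x_1,y_1)$ within $r$. So the model nearest to $y_1$ at $x_1$ fits $(x_2,y_2)$ within $r$. Since $x_2$ is independent of $x_1$ given the domain, $\mathbb E\,er(G)=O(\sqrt\eta)$. ∎

### A.4 PROOF OF THE UPPER BOUND IN THEOREM 3(c)

Let $\lambda=\max(1,L)$ and fix an integer $b\ge\max(2,\lambda)$. The learner draws $k$ uniformly from $[b^4]$ and sets $T=b^{k+1}$ and $\Delta=\lambda/T$. Divide the $T$ steps into $b^k$ blocks of $b$ steps.

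Call a walk *straight* on a block if it equals the chord between its two end values, rounded to the nearest integer with ties rounded up. Let $V$ contain the walks that start in $\{0,\dots,T\}$ and are straight on all but at most $b^{k-1}$ blocks. Specifying the start, the exceptional blocks, the block increments and the exceptional steps gives
$$|V|\le(T+1)\,2^{b^k}(2b+1)^{b^k}3^{b^k}.$$
Hence $\Delta\log_2|V|=O(\lambda\log b/b)$.

Fix $\gamma$, $\xi$ and a target $c_j$. Let $f=c_j\circ\gamma$, and let $f_k$ be its piecewise linear interpolant on the grid of spacing $b^{-k}$. A block corresponds to an interval $I$ of this grid. Call it *good* if $|f_{k+1}-f_k|\le\Delta/2$ on $I$.

At the times $t/T$ we have $f=f_{k+1}$. Taking floors changes both $f/\Delta+\xi$ and its chord by amounts in $(-1,0]$. On a good block, $u_j$ therefore differs from its own chord by less than $3/2$. It differs from the rounded chord by an integer less than 2, hence by at most 1. Straightening $u_j$ on its good blocks shows that $V$ covers $u_j$, unless more than a $1/b$ fraction of the blocks are bad.

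The function $f_{k+1}-f_k$ vanishes at the ends of each block. On a bad block, Cauchy–Schwarz gives
$$\int_I(f_{k+1}'-f_k')^2\ge\frac{\Delta^2}{4|I|}=\frac{\lambda^2|I|}{4b^2}.$$
Failure of coverage thus forces $\int_0^1(f'_{k+1}-f'_k)^2\ge\lambda^2/(4b^3)$. The functions $f_k'$ are conditional expectations of $f'$ on nested partitions, so their differences are orthogonal and
$$\sum_k\int_0^1(f'_{k+1}-f'_k)^2\le\lambda^2 .$$
Coverage therefore fails for at most $4b^3$ values of $k$, and the average of $\vartheta$ over $k$ is at most $4K/b$.

Choose $\eta=b^{-O(b^4)}$ so that $\rho\le1/b$ for every $k$. Averaging (5) over $k$ gives error $O(\log b/b)$. Since $\log M=O(\eta^{-d})$, this takes $\exp(O(b^4\log b))$ examples. Choosing $b=\tilde O(1/\epsilon)$ completes the proof. ∎

## B PROOFS OF THE LOWER BOUNDS

All targets below depend only on the first input coordinate, so we describe them on $[0,1]$.

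### B.1 THE CONSTRUCTION

**Tree functions.** Fix integers $a,k\ge1$ and $B\ge D\ge2$. Consider the tree of words of length at most $k$ over $B$ letters. Its leaves $\ell$ are assigned disjoint closed intervals $I_\ell\subseteq[0,1]$, possibly single points, in lexicographic order. The first contains $0$ and the last contains $1$. The gap between two consecutive leaves has *generation* $i$ if their longest common prefix has length $i$.

Draw the following independently and uniformly:

- a root digit $\theta_\emptyset\in\{0,\dots,a-1\}^q$;
- a digit $\theta_w\in\{0,\dots,D-1\}^q$ for each nonempty word $w$;
- a remainder $U_\ell\in[0,1]^q$ for each leaf $\ell$.

Write $\ell|i$ for the prefix of length $i$. The tree function $f$ is linear on the gaps, and on $I_\ell$ it equals
$$\frac1a\Big(\theta_\emptyset+\sum_{i=1}^kD^{-i}\theta_{\ell|i}+D^{-k}U_\ell\Big).$$
It changes by at most $D^{-i}/a$ across a gap of generation $i$.

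**Two couplings.** We pair $f$ with a second tree function $\bar f$, whose variables also carry bars.

*Independent coupling* ($B=2D^q$). The two functions are i.i.d. They *meet* if their digits agree at all prefixes of some leaf, including the empty prefix. The first such leaf is the *meeting leaf* $\tau$. Given equal root digits, let $p_i$ be the probability that agreement survives to depth $i$. Then $p_0=1$ and
$$p_{i+1}=1-(1-2p_i/B)^B\ge1-e^{-2p_i}.$$
By induction $p_i\ge1/2$ for all $i$.

*Linked coupling* ($D=2$, $B=2^q$). Identify the letters with $\{0,1\}^q$ and draw a uniform leaf $\tau$ independently of the variables of $f$. For each word $w$ of length $i\ge1$ whose parent is a prefix of $\tau$, set
$$\bar\theta_w=\theta_w\oplus w_i\oplus\tau_i ,$$
where $\oplus$ is coordinatewise addition modulo 2. Draw all other barred variables, including the root digit, independently and uniformly. The digits then agree at the nonempty prefixes of $\tau$ and disagree at all their siblings. The functions *meet*, with meeting leaf $\tau$, if their root digits agree.

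Both couplings have the following properties.

- The functions meet with probability at least $a^{-q}/2$.
- They meet at any given leaf with probability at most $D^{-qk}$.
- Given that they meet at $\tau$, exchanging any fixed collection of variables with their barred partners preserves the conditional law.

The last property holds because, in the independent coupling, $\tau$ depends only on which pairs agree. In the linked coupling, the pairs are independent given $\tau$ and each is exchangeable.

**The targets.** Divide $[0,1]$ into $4J+1$ equal pieces in the order
$$\text{plateau, connector, tree, connector, plateau},\ \dots,\ \text{plateau}.$$
On the $J$ tree pieces, $(c_1,c_2)$ follows independent rescaled copies of $(f,\bar f)$. On the $J+1$ plateaus, each target is an independent uniform constant in $[0,1]^q$. On the connectors, both interpolate linearly.

**Lemma 2.** *Under either coupling, $c_2(x)$ has conditional density at most $4^q$ given $c_1$, and vice versa. Hence Assumption 2 holds with $\sigma=1/8$.*

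*Proof.* By symmetry it suffices to condition on all variables of $c_1$.

We first claim that the barred digits along any one branch $\ell$ are independent and uniform. This is clear in the independent coupling. In the linked coupling, reveal the differences $\bar\theta_{\ell|i}\oplus\theta_{\ell|i}$ for $i=1,\dots,k$. The first $i-1$ differences vanish exactly when $\ell|(i-1)=\tau|(i-1)$. In that case the next difference is $\ell_i\oplus\tau_i$, which is uniform. Otherwise the next digit is freshly drawn. This proves the claim, and it shows that $\bar f$ is uniformly distributed on each leaf interval.

On a plateau, $c_2(x)$ is uniform. On a connector it is a convex combination of two independent uniform vectors. One coefficient is at least $1/2$, so the density is at most $2^q$.

Now let $x$ lie in a gap of generation $i$. The barred digits along the common prefix select a uniformly random cell of the grid with side $D^{-i}/a$. Both end values of the gap lie in this cell, and so does $\bar f(x)$. It suffices to bound the conditional density within the cell, rescaled to unit size.

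In the independent coupling, the two end values are independent and uniform in the cell, which gives the bound $2^q$. In the linked coupling, condition also on $\tau|(i+1)$ and on the two barred digits at depth $i+1$. At most one of the two branches still follows $\tau$. Its remaining digits are uniform by the argument above, and a branch that has left $\tau$ uses only fresh digits. The end values are therefore independent and uniform on cubes of side $1/2$, which gives the bound $4^q$.

A ball of radius $r$ has volume $(2r)^q$, so its conditional probability is at most $(8r)^q$. ∎

**Lemma 3.** *Take two equally likely domains with uniform inputs and targets $c_1,c_2$. Every learner that returns at most $K\le2^J$ functions satisfies*
$$\mathbb E\,er(H)\ge\frac{4^{-J-1}}{16(4J+1)}\Big((a^{-q}/2)^J-mD^{-qk}\Big). \tag{8}$$

*Proof.* Call the gap or connector immediately after a meeting leaf a *cut*. Let $\mathcal E$ be the event that all $J$ tree pairs meet, no training input lies in a cut, and $\|c_1-c_2\|\ge1/2$ on every plateau.

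The possible cuts are disjoint, and each is selected with probability at most $D^{-qk}$. So some input lies in a cut with probability at most $mD^{-qk}$. The plateau condition is independent of the other two and has probability at least $4^{-J-1}$. Hence
$$\Pr(\mathcal E)\ge4^{-J-1}\big((a^{-q}/2)^J-mD^{-qk}\big).$$

Condition on $\mathcal E$, the meeting leaves and the training inputs. The cuts divide $[0,1]$ into $J+1$ segments, each containing one plateau. The digits at the prefixes of a meeting leaf are equal in the two targets. Every other variable belongs to leaves, or a plateau, within a single segment.

For $e\in\{0,1\}^{J+1}$, exchange the variables with their partners in the segments selected by $e$. This preserves the conditional law. The resulting pair $(c_1^e,c_2^e)$ equals $(c_2,c_1)$ on the selected segments and $(c_1,c_2)$ on the others. The unordered pair of values at each training input is unchanged, and so is the distribution of the labels. We may therefore evaluate the learner's output against $(c_1^e,c_2^e)$ for an independent uniform $e$.

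Any two of the $2^{J+1}$ functions $c_1^e$ differ by at least $1/2$ on a plateau, so their $L^1$ distance is at least $1/(2(4J+1))$. Each returned function is at distance less than $1/(4(4J+1))$ from at most one of them. At least half of the $c_1^e$ thus have no returned function that close. The first domain has probability $1/2$, so the conditional expected error is at least $1/(16(4J+1))$. ∎

### B.2 PROOF OF THEOREM 2

Place the leaves as in a Cantor set. Start from $I_\emptyset=[0,1]$, divide each $I_w$ into $2B-1$ equal parts, and give the odd-numbered parts to the children of $w$. This layout has a useful property:

($*$) For every $i\ge0$, a tree function of any depth $k$ is within $D^{-i}/a$ of a depth-$i$ tree function with zero remainders.

For $i\le k$, delete the digits below depth $i$. On each depth-$i$ interval the values stay in one cell of side $D^{-i}/a$, and between these intervals both functions are linear. For $i>k$, first expand each remainder in base $D$, which expresses the function as a tree function of depth $i$.

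Use the linked coupling, and let $\mathcal H$ be the uniform closure of all possible targets of all depths. There are at most $a^q2^{2qB^i}$ depth-$i$ tree functions with zero remainders. For small $\Delta$, the least $i$ with $2^{-i}/a\le\Delta/2$ satisfies $B^i\le(4/(a\Delta))^q$.

Approximate the tree pieces by ($*$), round the plateau values, and interpolate on the connectors. This covers $\mathcal H$ within $\Delta/2$, and hence yields a $\Delta$-net inside $\mathcal H$ that is no larger. Thus
$$\log_2\mathcal N(\mathcal H,\Delta)\le2qJ4^q(a\Delta)^{-q}+O(\log(1/\Delta)).$$
In particular $\mathcal H$ is compact. Take $a=\lceil(2qJ4^q/\kappa)^{1/q}\rceil$. Then the required entropy bound holds and $a^{-q}=\Omega_{q,K}(\kappa)$. For any $m$, letting $k\to\infty$ in (8) gives $er^*_m\ge c\,\kappa^J$. ∎

### B.3 PROOF OF THE LOWER BOUNDS IN THEOREM 3

Suppose $s\le1$ and every tree function is $s$-Hölder with constant 1. Then the targets are $s$-Hölder with constant $8J+2$. Indeed, two points at distance at most $1/(4J+1)$ lie in the same or adjacent pieces, and any two values differ by at most 1.

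To reach a prescribed constant $L$, fix an integer $z\ge(8J+2)/L$. Replace each $c_j$ by $(\Theta_j+c_j)/z$, where the $\Theta_j$ are independent and uniform on $\{0,\dots,z-1\}^q$. The density bound of Lemma 2 is preserved. With probability $z^{-q}$ we have $\Theta_1=\Theta_2$, and the problem is then a rescaled copy of the original. So (8) loses only the constant factor $z^{-q-1}$. It remains to construct suitable tree functions.

*Part (b).* Use the independent coupling and the Cantor layout. Put $s_0=\log D/\log(2B-1)$. Since $B=2D^q$, we have $s_0\to1/q$ as $D\to\infty$. Fix $D$ with $s_0\ge s$.

Given $x\ne x'$, let $i$ be the largest integer with $|x-x'|\le(2B-1)^{-i}$. A gap of generation $h$ has length $(2B-1)^{-h-1}$. The depth-$i$ approximation in ($*$) therefore has Lipschitz constant at most $D^{1-i}(2B-1)^i/a$. It follows that
$$\|f(x)-f(x')\|\le\frac{(D+2)D^{-i}}a\le\frac{D(D+2)}a|x-x'|^{s_0}.$$
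With $a=D(D+2)$, the tree functions of all depths are $s$-Hölder with constant 1. The two targets are i.i.d. Letting $k\to\infty$ in (8) gives a positive lower bound that does not depend on $m$.

*Part (c).* Use the linked coupling with $q=1$ and $a=k$. Let the leaves be points, and give each gap of generation $i$ the length $2^{-i}/k$. There are $2^i$ such gaps for each $i=0,\dots,k-1$, so the lengths sum to 1. A tree function changes by at most $2^{-i}/k$ across such a gap, so it is 1-Lipschitz.

Take $k=\lceil2\log_2m\rceil$. Then (8) gives
$$er^*_m=\Omega\big((2k)^{-J}-1/m\big)=\Omega\big((\log m)^{-J}\big),$$
and hence $\log m(\epsilon)=\Omega(\epsilon^{-1/J})$. ∎
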